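\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{A Two-Sided Theory of Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features learned from unlabeled data help with some prediction tasks and hurt with others. McNamara, Ong and Williamson measured their effect by the risk gap between learning with and without them, and gave six sufficient conditions for this gap to be positive. We give one computable condition which is necessary as well as sufficient, up to an explicit margin. With $m$ labeled examples the margin is $O(\sqrt{(k+1)\log(1/\delta)/m})$, where $k$ bounds the total influence of the examples on any one prediction. It holds for every feature learner and every distribution, with no data held out, and no procedure can improve it by more than a constant factor. A version without labels determines the worst gap over a class of tasks. The proof rests on an extension of Hoeffding's inequality to leave-one-out estimates. This extension also removes the dimension and logarithmic terms from the known exponential bounds for nearest neighbor rules, and answers a question of Maurer about the Good--Turing estimator in metric spaces. We revisit two examples, obtaining a dimension-free risk gap for clustered data and a certified positive gap for data on a curve.
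\end{abstract}

\section{Introduction}

Most prediction systems transform their inputs before fitting a predictor, and the transformation is often learned from unlabeled data \cite{BCV}. Whether this step pays off depends on the data, the task and the learner that follows it. McNamara, Ong and Williamson \cite{MOW} made the question precise through the \emph{risk gap}: the risk obtained on the original inputs minus the risk obtained on the learned features. Their main theorem bounds the gap from below once six conditions have been established. It has no converse, and four of the conditions require a new analysis for each problem. In their cluster example the bound needs an unlabeled sample that is exponentially large in the dimension. In their manifold example they obtain an upper bound on risk but no positive gap.

Our main result, Theorem~\ref{thm:main}, bounds the risk gap from both sides by a statistic of the data. When labels are available it makes no assumption about the distribution. When they are not, it needs only a description of the possible tasks, and it recovers every valid lower bound on the worst-case gap up to sampling error. Theorem~\ref{thm:lower} shows that the accuracy in the labeled case is optimal in all of its parameters.

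Section~\ref{sec:related} compares these results with earlier work, and Section~\ref{sec:main} states them. Section~\ref{sec:cluster} treats cluster structure. The Supplement contains the proofs and the manifold example.

\subsection{The gap is estimated without concentration of the risks}

Two aspects of the analysis deserve mention. 1) It concerns the hypotheses that are actually deployed, trained on the whole labeled sample. A validation set would measure the gap of a different pair of hypotheses. 2) In high dimension neither the risk nor its leave-one-out estimate need be close to its expectation, even for the 1-nearest neighbor rule (Supplement~\ref{app:hub}). We therefore work directly with their difference, which we express, up to a small bias, as an average of martingales.

\section{Related work}\label{sec:related}

Since \cite{MOW}, guarantees for learned features have been proved for contrastive objectives \cite{Arora,HaoChen}, for functional regularization \cite{GL} and for latent variable models \cite{Ge}. These works explain why particular methods succeed, under assumptions that link the unlabeled data to the task. Our theorems treat the feature learner as a black box and decide whether it has succeeded.

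\subsection{Relationship to leave-one-out analysis}

Nearest neighbor rules are the standard test case for estimating risk without held-out data. Table~\ref{tab:loo} lists the known accuracies. Rogers and Wagner \cite{RW} obtained polynomial tails. The exponential bound of Devroye and Wagner \cite{DW} has a cube root rate and a constant that is exponential in the dimension. The same constant enters the bounds of Celisse and Mary-Huard \cite{CM} for the deviation of the estimate from its mean. The closest result to ours is due to Bax, Weng and Tian \cite{BWT}, who avoid the dimension by constructing an inclusion--exclusion estimator, at the price of a $\log m$ term. We remove this term, use the ordinary leave-one-out estimate, and cover a larger class of learners, for which we prove a matching lower bound.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\bf Source & \bf Estimator & \bf Order of the error \\ \hline
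\rule{0pt}{3ex}Rogers and Wagner \cite{RW} & leave-one-out & $\sqrt{k/(m\delta)}$ \\
\rule{0pt}{3ex}Devroye and Wagner \cite{DW} & leave-one-out & $(k\gamma_n\log(1/\delta)/m)^{1/3}$ \\
\rule{0pt}{3ex}Bax, Weng and Tian \cite{BWT} & inclusion--exclusion & $\sqrt{(k+\log m)\log(1/\delta)/m}$ \\
\rule{0pt}{3ex}Theorem~\ref{thm:loo} & leave-one-out & $\sqrt{k\log(1/\delta)/m}$
\end{tabular}
\caption{Estimating the risk of a trained $k$-nearest neighbor rule from its $m$ training examples, with confidence $1-\delta$. The constant $\gamma_n$ grows exponentially with the dimension $n$.}\label{tab:loo}
\end{table}

Strong tail bounds are known under uniform stability \cite{BE,BKZ,NN}. That condition asks each example to have little influence on every prediction, and nearest neighbor classifiers violate it. We allow an example to decide a prediction, provided that few examples decide the same one.

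A related problem is to estimate the mass lying far from a sample in a metric space. Maurer \cite{Maurer} gives a variance bound for the Good--Turing estimator, due to Chatterjee, and leaves open whether higher moment or exponential bounds exist. Corollary~\ref{cor:gt} provides them. Leave-one-out estimates for more general data-dependent events are studied by Feldman et al.\ \cite{Feldman}, and Yi and You \cite{YY} determine minimax mean squared errors for unions of neighborhoods.

Our proof combines three existing devices: progressive validation \cite{BKL}, the jackknife bias correction \cite{Quenouille}, and averaging over permutations. The last goes back to Hoeffding \cite{Hoeffding}, is used for validation in \cite{BWT,CM}, and is applied to martingales by Eskenazis \cite{Eskenazis}. To our knowledge the new step is a choice of weights under which the corrections telescope exactly to the leave-one-out sum while the increments stay small.

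\subsection{Relationship to semi-supervised learning}

In the model of Balcan and Blum \cite{BB}, unlabeled data reduces the set of plausible targets and hence improves an upper bound on risk. Dughmi and Pour \cite{DP} study learners that compete with certifiable error rates. The quantity certified here is instead the difference between the risks of two given pipelines. The cluster assumption has been analyzed under regularity conditions on a density in Euclidean space \cite{Rigollet,SNZ}. Our cluster bound holds in any separable metric space, and its error terms depend on the geometry only through the observed number of clusters.

\section{When and only when learned features improve task performance}\label{sec:main}

Suppose that an embedding has been trained and a nearest neighbor rule is to be run on it. Is this better than running the rule on the raw inputs? Can we tell before buying labels? If we cannot certify a benefit, is that because the benefit is absent or because our analysis is loose? This section answers all three questions with the same statistic.

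\subsection{Problem statement}\label{sec:problem}

We use the notation of \cite{MOW}. The input, output and feature spaces are $X$, $Y$ and $Z$, and the loss $L$ takes values in $[0,1]$. The samples $S_u\sim P_X^{m_u}$ and $S_l\sim P_{XY}^{m_l}$ are independent. We imagine that the points of $S_u$ carry labels which no learner sees. A feature learner $f_L$ maps $S_u$ to $f:X\to Z$. A hypothesis learner $h_L$ maps $S_l$ to $h:X\to Y$, and a learner $h_L^Z$ maps the sample $S_l$, transformed by $f$, to $h^Z:Z\to Y$. With $R(h):=\E_{(x,y)\sim P_{XY}}L(h(x),y)$, the risk gap is the random variable
\[
\Delta R:=R(h)-R(h^Z\circ f).
\]
Learners accept samples of every size and may depend on their order. We condition on any internal randomness, assume measurability throughout, and use natural logarithms.

Write $w=(x,y)$ for an example and $S^{-r}$ for the sequence $S$ with its $r$th entry deleted. For a function $u(w;S)$ of a test example and a training sequence, let
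\[
Du(w;S):=\sum_{r=1}^{|S|}\big(u(w;S)-u(w;S^{-r})\big).
\]
We say that $u$ has \emph{sensitivity} $k\ge0$ if $|Du(w;S)|\le k$ for all $w$ and $S$. The examples that contribute to this sum may vary with $w$ and $S$, and their contributions may cancel.

Fix an \emph{evaluation sample} $T=(w_1,\dots,w_m)$, consisting of the last $m$ examples of either $S_l$ or $S_u$. Let $h_S$ and $h^Z_S\circ f_S$ be the outputs of the two pipelines when $T$ is replaced by $S$, and put
\[
u(w;S):=L(h_S(x),y),\qquad u^Z(w;S):=L(h_S^Z(f_S(x)),y).
\]
The \emph{pipelines have sensitivity $k$} if $u$ and $u^Z$ do, for every value of the data outside $T$. There are two convenient ways to arrange this.

The first is to take $T=S_l$. Then $f$ does not depend on $T$, so the feature learner is arbitrary, and the following lemma applies equally in $X$ and in $Z$.

\begin{lemma}\label{lem:sens}
The loss of a learner has sensitivity $k$ in each of the following cases.
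\begin{enumerate}
\item[(a)] The prediction at $x$ is determined by $x$ and its $k$ nearest examples, under any fixed dissimilarity, with ties broken by position.
\item[(b)] Every sample contains a set of at most $k$ examples such that deleting any other example leaves the hypothesis unchanged, as in a stable compression scheme.
\item[(c)] Deleting one example from a sample $S$ changes the loss at every test point by at most $k/|S|$.
\item[(d)] $k=1$, $Y=[0,1]$, the loss is 1-Lipschitz in the prediction, and the learner is a Nadaraya--Watson average with any fixed nonnegative kernel.
\end{enumerate}
\end{lemma}

The second is to let $T$ be a part of $S_u$ that the feature learner ignores. Then $k=0$ for \emph{all} learners $f_L$, $h_L$ and $h_L^Z$, and only unlabeled data is sacrificed. In this case our upper bounds reduce to standard hold-out arguments. The work lies in the case $k>0$.

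\subsection{A necessary and sufficient condition}

Theorem~\ref{thm:loo} deals with a single risk. It says that an example can serve for both training and testing, at the cost of dividing the sample size by $4k+1$. For $k=0$ it is Hoeffding's inequality, with the same constant.

\begin{theorem}\label{thm:loo}
Let $u$ take values in $[0,1]$ and have sensitivity $k$. Let $T=(w_1,\dots,w_m)$ and $w$ be independent draws from any distribution. Then for all $\epsilon>0$,
\[
\PP\left(\Big|\frac1m\sum_{i=1}^m u(w_i;T^{-i})-\E_w u(w;T)\Big|>\epsilon+\frac km\right)\le 2\exp\left(-\frac{2m\epsilon^2}{4k+1}\right).
\]
If $Du$ is always nonpositive, or always nonnegative, then $4k+1$ can be replaced by $2k+1$.
\end{theorem}

For the risk gap, define the leave-one-out gap and the margin
\[
\hat\Delta:=\frac1m\sum_{i=1}^m\big(u(w_i;T^{-i})-u^Z(w_i;T^{-i})\big),\qquad
\epsilon(\delta):=\sqrt{\frac{(8k+2)\log(2/\delta)}{m}}+\frac{2k}{m}.
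\]
When $T=S_l$, the statistic $\hat\Delta$ is observable. Before any labels are seen, we need prior knowledge about the task. We express it as a countable class $\C$ of labeling functions $c:X\to Y$, fixed independently of the samples. Let $\Delta R(c)$ and $\hat\Delta(c)$ be the values of $\Delta R$ and $\hat\Delta$ when every input $x$ is labeled $c(x)$, and set
\[
\Delta^*:=\inf_{c\in\C}\Delta R(c),\qquad \Gamma:=\inf_{c\in\C}\hat\Delta(c).
\]
Thus $\Delta^*$ is the largest gap that holds for all tasks in $\C$. The \emph{certificate} $\Gamma$ is a function of the sampled inputs alone. Let $\Pi$ be the largest number of distinct restrictions of $\C$ to $m_l+2m$ inputs. For a binary class of VC dimension $d$, Sauer's lemma gives $\log\Pi\le d\log(m_l+2m+1)$.

Theorem~\ref{thm:main} is our main result. Part (ii) is a guarantee of the kind given by \cite[Theorem 2]{MOW}, and part (iii) is its converse. Part (i) dispenses with prior knowledge and allows arbitrary label noise.

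\begin{theorem}\label{thm:main}
Suppose that the pipelines have sensitivity $k$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $P_{XY}$, with probability at least $1-\delta$, $\;|\Delta R-\hat\Delta|\le\epsilon(\delta)$.
\item[(ii)] For every $P_X$, if the labels are given by a task in $\C$, then with probability at least $1-\delta$, $\;\Delta R\ge\Gamma-\epsilon(\delta)$.
\item[(iii)] For every $P_X$, if $\Pi<\infty$, then with probability at least $1-\delta$,
\[
|\Delta^*-\Gamma|\le\sup_{c\in\C}|\Delta R(c)-\hat\Delta(c)|\le2\epsilon(\delta/\Pi).
\]
\end{enumerate}
\end{theorem}

On the event in (iii), every valid lower bound on $\Delta^*$ is at most $\Gamma+2\epsilon(\delta/\Pi)$, whether it comes from the conditions of \cite{MOW} or from any other argument. A small certificate therefore shows that some admissible task gains little or nothing from the features. Table~\ref{tab:cond} compares the hypotheses of the two theorems. Part (i) also gives a rule for choosing among $N$ feature learners. By a union bound, with probability at least $1-\delta$ the one with the largest $\hat\Delta$ has risk within $2\epsilon(\delta/N)$ of the best.

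\begin{table}[h]
\centering\small
\begin{tabular}{p{4.6cm}|p{3.9cm}|p{5cm}}
\bf Requirement & \bf In \cite{MOW} & \bf In Theorem~\ref{thm:main} \\ \hline
$P_X$ has structure that $f_L$ exploits & Conditions $A,C$, proved for each problem & Not needed \\ \hline
One risk is small and the other large & Conditions $D,F$, proved for each problem & Replaced by computing $\hat\Delta$ or $\Gamma$ \\ \hline
Knowledge of the task & Conditions $B,E$, assumed & The class $\C$; not needed in (i) \\ \hline
Sensitivity & Not needed & Lemma~\ref{lem:sens}, or reserved data \\ \hline
\it Conclusion & Lower bound on the gap & Lower and upper bounds
\end{tabular}
\caption{Conditions under which the risk gap is controlled.}\label{tab:cond}
\end{table}

Theorem~\ref{thm:lower} shows that the margin in (i) has the right order in $k$, $m$ and $\delta$ simultaneously. Below that order even the sign of the gap cannot be determined, by any method and with any amount of unlabeled data.

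\begin{theorem}\label{thm:lower}
Let $0\le k<m$ be integers, let $0<\delta<1/16$, and put $\tau:=\min\{1,\sqrt{(k+1)\log(1/\delta)/m}\}$. There are finite spaces $X,Y,Z$, a $\{0,1\}$-valued loss, a distribution $P_X$ and pipelines of sensitivity $k$, with $T=S_l$ and $m_l=m$, which have the following property. For every $m_u$ and every possibly randomized test $\psi(S_u,S_l)\in\{-1,1\}$, some $P_{XY}$ with marginal $P_X$ satisfies
\[
\PP\big(\psi\cdot\Delta R<-\tau/10\big)>\delta .
\]
Consequently no estimator of $\Delta R$ has error at most $\tau/10$ with probability $1-\delta$ for all $P_{XY}$.
\end{theorem}

This is a statement about the class of learners with sensitivity $k$. Particular learners can be easier. For example, the leave-one-out estimate for the $k$-nearest neighbor majority vote has mean squared error $O(\sqrt k/m)$ \cite[Chapter 24]{DGL}.

\section{Application: Cluster representation in any dimension}\label{sec:cluster}

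We now return to the principal example of \cite{MOW}, with $Y=\{0,1\}$ and the zero/one loss. Theorem~\ref{thm:main} applies to it if some unlabeled points are reserved. Here we use its structure to obtain an explicit bound which reserves nothing and has faster rates for the learned pipeline.

Let $(X,d)$ be a separable metric space and fix $\gamma>0$. Join two points of $S_u$ if their distance is at most $\gamma$, and let $C_1,\dots,C_K$ be the components of this graph. If the point of $S_u$ nearest to $x$ is within distance $\gamma$ and belongs to $C_i$, let $f(x)$ be the basis vector $\mathbf e_i\in\mathbb R^K$. If there is no point within distance $\gamma$, let $f(x)=0$. This is the feature learner of \cite{MOW} with balls in place of grid cells. The learner $h_L^Z$ minimizes empirical risk over affine classifiers on $\mathbb R^K$. The learner $h_L$ is any learner with outputs in a fixed class $H$, whose VC dimension may be infinite.

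\begin{assumption}\label{ass:cluster}
There is a clean label $\tilde y\in\{0,1\}$, jointly distributed with $(x,y)$, such that $\PP(y\ne\tilde y)\le\epsilon_B$ and each value of $\tilde y$ has probability at least $\epsilon_E$. For two independent draws, $\PP(d(x,x')\le\gamma,\ \tilde y\ne\tilde y')=0$.
\end{assumption}

The case $\epsilon_B=0$ covers the distributions considered in \cite{MOW}, where relaxing exact label agreement is left to future work.

\subsection{The risk gap depends on the number of clusters, not the dimension}

Consider the labelings of $S_u$ that are constant on components and use both labels. Let $\beta^*$ be the least empirical risk attained by a member of $H$ on any of them, with $\beta^*:=0$ if $K=1$. The quantity $\beta$ in \cite{MOW} counts errors on only one pair of oppositely labeled components, so $\beta^*\ge\beta$.

\begin{theorem}\label{thm:cluster}
Suppose that Assumption~\ref{ass:cluster} holds. Let $t:=\lceil\log(5/\delta)\rceil$ and suppose that $m_u\epsilon_E\ge t$. Put $\alpha:=e(K+1+t)/m_l$ if $\epsilon_B=0$, and $\alpha:=\sqrt{2(K+1+t)/m_l}$ otherwise. Then with probability at least $1-\delta$,
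\[
\Delta R\ \ge\ \beta^*-\sqrt{\frac{t}{2m_u}}-\frac{e(K+t)}{m_u}-\alpha-2\epsilon_B .
\]
\end{theorem}

For $X=[0,1]^n$, cells of side $s$, linear $H$ and $\epsilon_B=0$, the three error terms in \cite[Theorem 3]{MOW} have orders $\sqrt{(n\log(m_u/n)+t)/m_u}$, $(s^{-n}+t)/m_u$ and $K\log(K/\delta)/m_l$. Theorem~\ref{thm:cluster} improves the order of each. For instance, $K=2$, $\beta^*=0.2$, $\delta=0.05$, $m_u=2000$ and $m_l=250$ give $\Delta R\ge0.06$ in every dimension. With $s=0.1$ the earlier bound is vacuous unless $m_u>10^n\log2$.

A hypothesis such as $m_u\epsilon_E\ge t$ is not stated in \cite{MOW} but is needed there too. Without it, all observed clusters may share one label, and a constant classifier is then almost perfect however large $\beta$ is.

\subsection{Coverage by the unlabeled sample}

The term $s^{-n}$ arises in \cite{MOW} from bounding the mass that the learned clusters fail to cover. We bound this mass by the number of components instead. Let $\sim$ be any symmetric relation on $X$. For an i.i.d.\ sample $x_1,\dots,x_m$, let $K$ be the number of components of the graph that $\sim$ induces on the indices. Let $M$ be the probability, given the sample, that a new point is related to none of the $x_i$.

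\begin{lemma}\label{lem:cover}
For every integer $t\ge1$, $\;\PP\big(M>e(K+t)/(m+t)\big)\le e^{-t}$.
\end{lemma}

In a metric space, Maurer \cite[Corollary 2.5]{Maurer} bounds $M$ in terms of the size of a $\gamma$-net of the sample. Such a net has at least $K$ points, and may have of order $m$ points even when $K=1$.

Theorem~\ref{thm:loo} adds a two-sided estimate of $M$, which settles the question raised after Theorem 2.1 of \cite{Maurer}.

\begin{corollary}\label{cor:gt}
Let $G$ be the fraction of sample points related to no other sample point. For every $\epsilon>0$, $\;\PP(|G-M|>\epsilon+1/m)\le2e^{-2m\epsilon^2/3}$.
\end{corollary}

\section{Conclusion}

The effect of a learned representation can be determined from data, from above and below, without an analysis of the feature learner. For hypothesis learners of bounded sensitivity no labels have to be set aside, and leave-one-out attains the optimal accuracy. The same inequality controls the uncovered mass, so it applies to individual stages of a pipeline as well as to the whole.

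Two questions remain. Computing $\Gamma$ or $\beta^*$ involves a minimization over tasks, and we have not studied when this can be done efficiently. We also do not know whether Theorem~\ref{thm:loo} has a general refinement with faster rates when the risk is small, as Lemma~\ref{lem:cover} suggests.

\newpage
\appendix
\section*{Supplementary material}

\section{Motivation for and discussion of the sensitivity condition}

\subsection{Why the risks need not concentrate}\label{app:hub}

The following example adapts one of Maurer \cite{Maurer}. Give the origin of $\mathbb R^n$ mass $1/m$ and label 1. Spread the remaining mass uniformly over the $n$ basis vectors, with label 0, where $n\gg m^2$. If the origin is sampled, it is the nearest neighbor of every unseen basis vector, and the 1-nearest neighbor rule has risk close to 1. Otherwise the risk is $1/m$. Both events have probability bounded away from zero. So the risk fluctuates by almost 1 although the sensitivity is 1. Theorem~\ref{thm:loo} says that the leave-one-out estimate follows these fluctuations.

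\subsection{Proof of Lemma~\ref{lem:sens}}

\begin{proof}
In (a) and (b), at most $k$ terms of $Du(w;S)$ are nonzero, and each lies in $[-1,1]$. In (c) there are $|S|$ terms of size at most $k/|S|$.

In (d), let $\phi_r\ge0$ be the kernel weight of example $r$ at $x$ and let $\Phi=\sum_r\phi_r$. The prediction is $\hat y=\sum_r\phi_ry_r/\Phi$, or a fixed default in $[0,1]$ if $\Phi=0$. If $\Phi=0$, no deletion changes it. Otherwise the prediction $\hat y^{-r}$ after deleting example $r$ satisfies $\hat y-\hat y^{-r}=(\phi_r/\Phi)(y_r-\hat y^{-r})$, including when $\phi_r=\Phi$. Hence $|Du|\le\sum_r|\hat y-\hat y^{-r}|\le1$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Technical lemma on leave-one-out sums}

We state the key lemma for functions that may depend on the indices, because the proof of Theorem~\ref{thm:main}(iii) needs this. Write $[m]=\{1,\dots,m\}$.

\begin{lemma}\label{lem:core}
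Let $W_1,\dots,W_m$ be independent. For each $I\subset[m]$ and $i\notin I$, let $\xi_{i,I}$ be a function of $W_i$ and $W_I=(W_r)_{r\in I}$, and put
\[
\eta_{i,I}:=\sum_{r\in I}\big(\xi_{i,I}-\xi_{i,I\setminus\{r\}}\big).
\]
Let $b,\kappa\ge0$. Suppose that for every fixed value of $W_I$, the variable $\xi_{i,I}$ has mean zero and lies in an interval of length $b$, and $\eta_{i,I}$ lies in an interval of length $\kappa b$. Then $U:=\frac1m\sum_i\xi_{i,[m]\setminus\{i\}}$ satisfies
\[
\E e^{\lambda U}\le\exp\left(\frac{\lambda^2b^2(2\kappa+1)}{8m}\right)\qquad\text{for all }\lambda\in\mathbb R.
\]
\end{lemma}

\begin{proof}
For $0\le j\le m-1$ define
\[
\rho_j:=\frac{\max\{j-\kappa,0\}}{j+1},\qquad q_j:=\prod_{l=j+1}^{m-1}\rho_l .
\]
Then $\rho_0=0$, $q_{m-1}=1$, and $q_{j-1}=\rho_jq_j$ for $j\ge1$. Below, any term containing the factor $\rho_0$ is read as zero. For $|I|=j$ and $i\notin I$ set
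\begin{equation}\label{eq:zeta}
\zeta_{i,I}:=\xi_{i,I}-\frac{\rho_j}{j}\sum_{r\in I}\xi_{i,I\setminus\{r\}}=(1-\rho_j)\,\xi_{i,I}+\frac{\rho_j}{j}\,\eta_{i,I}.
\end{equation}
For a permutation $\pi$ of $[m]$, let
\[
M_\pi:=\sum_{j=0}^{m-1}q_j\,\zeta_{\pi(j+1),\{\pi(1),\dots,\pi(j)\}}.
\]

\emph{Step 1: $U$ is the average of the $M_\pi$.} Let $U_j$ be the average of $\xi_{i,I}$ over all pairs with $|I|=j$ and $i\notin I$, so that $U_{m-1}=U$. If $(i,I)$ is uniform among these pairs and $r$ is uniform in $I$, then $(i,I\setminus\{r\})$ is uniform among the pairs for $j-1$. By the first expression in \eqref{eq:zeta}, the average of $\zeta_{i,I}$ is therefore $U_j-\rho_jU_{j-1}$. The sum telescopes:
\[
\frac1{m!}\sum_\pi M_\pi=q_0U_0+\sum_{j=1}^{m-1}\big(q_jU_j-q_{j-1}U_{j-1}\big)=U.
\]

\emph{Step 2: each $M_\pi$ is a sum of bounded martingale differences.} Given $W_I$, the variable $\zeta_{i,I}$ has mean zero by the first expression in \eqref{eq:zeta}. By the second, it lies in an interval of length $bc_j$, where $c_j:=1-\rho_j+\rho_j\kappa/j$. Hoeffding's lemma \cite{Hoeffding} states that a mean zero variable $\zeta$ in an interval of length $\ell$ has $\E e^{\lambda\zeta}\le e^{\lambda^2\ell^2/8}$. Fix $\pi$, reveal $W_{\pi(1)},W_{\pi(2)},\dots$ in order, and apply this lemma conditionally at each step. We obtain
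\[
\E e^{\lambda M_\pi}\le\exp\Big(\frac{\lambda^2b^2}{8}\sum_{j=0}^{m-1}q_j^2c_j^2\Big).
\]
By Step 1 and convexity of the exponential, the same bound holds for $\E e^{\lambda U}$.

\emph{Step 3: the weights are small.} Define $V_0:=1$ and $V_j:=c_j^2+\rho_j^2V_{j-1}$, so that $V_{m-1}=\sum_jq_j^2c_j^2$. We show by induction that $V_j\le v_j:=(2\kappa+1)/(j+1)$. If $j\le\kappa$, which includes $j=0$, then $\rho_j=0$ and $V_j=1\le v_j$. If $j>\kappa$, then
\[
c_j=1-\frac{(j-\kappa)^2}{j(j+1)}=\frac{(2\kappa+1)j-\kappa^2}{j(j+1)}\in[0,v_j],
\]
and the induction hypothesis gives
\[
\rho_j^2V_{j-1}\le\frac{(j-\kappa)^2}{(j+1)^2}\cdot\frac{2\kappa+1}{j}=(1-c_j)v_j .
\]
Hence $V_j\le c_jv_j+(1-c_j)v_j=v_j$. Taking $j=m-1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loo}}

\begin{proof}
Let $T_I$ be the subsequence of $T$ indexed by $I$, in its original order. Take $W_i=w_i$ and $\xi_{i,I}=u(w_i;T_I)-\E_wu(w;T_I)$. Then $\eta_{i,I}=Du(w_i;T_I)-\E_wDu(w;T_I)$. Lemma~\ref{lem:core} applies with $b=1$ and $\kappa=2k$, or with $\kappa=k$ if $Du$ has constant sign. Markov's inequality with $\lambda=\pm4m\epsilon/(2\kappa+1)$ yields $\PP(|U|>\epsilon)\le2\exp(-2m\epsilon^2/(2\kappa+1))$. By the definition of $D$,
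\begin{equation}\label{eq:bias}
\frac1m\sum_iu(w_i;T^{-i})-\E_wu(w;T)=U-\frac1m\E_wDu(w;T),
\end{equation}
and the last term is at most $k/m$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Condition throughout on the data outside $T$. The function $g:=u-u^Z$ takes values in $[-1,1]$ and satisfies $|Dg|\le2k$. Moreover $\Delta R=\E_wg(w;T)$ and $\hat\Delta=\frac1m\sum_ig(w_i;T^{-i})$.

Part (i) is Theorem~\ref{thm:loo} applied to $(1+g)/2$, with $\epsilon=\sqrt{(4k+1)\log(2/\delta)/(2m)}$. Part (ii) follows because the true task $c$ has $\hat\Delta(c)\ge\Gamma$.

For (iii), the first inequality is immediate, and we prove the second by symmetrization. Regard $T=(x_1,\dots,x_m)$ as a sequence of inputs, and write $g_c(x;S)$ for $g$ when all labels are given by $c$. Let $x_1',\dots,x_m'$ be further independent draws from $P_X$, and put
\[
U_c':=\frac1m\sum_i\big(g_c(x_i;T^{-i})-g_c(x_i';T^{-i})\big),\qquad U_c:=\E[U_c'\mid T].
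\]
As in \eqref{eq:bias}, $|\hat\Delta(c)-\Delta R(c)|\le|U_c|+2k/m$. For $\lambda>0$, Jensen's inequality gives $\E e^{\lambda\sup_c|U_c|}\le\E e^{\lambda\sup_c|U_c'|}$.

Generate the inputs as $(x_i,x_i')=(x_i^{\sigma_i},x_i^{-\sigma_i})$, where the $2m$ points $x_i^{\pm}$ are i.i.d.\ and the $\sigma_i$ are independent uniform signs. Condition on the points $x_i^\pm$. Then $T_I$ is a function of $\sigma_I$, and $U_c'$ is the sum in Lemma~\ref{lem:core} with $W_i=\sigma_i$ and
\[
\xi_{i,I}=\sigma_i\big(g_c(x_i^+;T_I)-g_c(x_i^-;T_I)\big).
\]
Here $|\xi_{i,I}|\le2$ and $|\eta_{i,I}|\le4k$, so the lemma applies with $b=4$ and $\kappa=2k$. As a function of the signs, $U_c'$ depends on $c$ only through its values at the points $x_i^\pm$ and at the inputs of $S_l$ outside $T$. There are therefore at most $\Pi$ distinct such functions. Summing over them and over the two signs of $\lambda$,
\[
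\E e^{\lambda\sup_c|U_c|}\le2\Pi\exp\big(2\lambda^2(4k+1)/m\big).
\]
Markov's inequality with $\lambda=ms/(4(4k+1))$ gives $\PP(\sup_c|U_c|>s)\le2\Pi\exp(-ms^2/(8(4k+1)))$. This equals $\delta$ for $s=2\sqrt{(8k+2)\log(2\Pi/\delta)/m}$, and $s+2k/m\le2\epsilon(\delta/\Pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The idea is to hide a random hypergraph in the labels by additive secret sharing. The risk is determined by its edge density, but the sample reveals only of order $m/(k+1)$ edges.

\begin{proof}
\emph{The pipelines.} Let $P_X$ be uniform on $X=[N]$, where $N$ will be large. Let $\Omega$ be the family of $(k+1)$-element subsets of $X$. Let $Y$ consist of all subsets of $\Omega\times\{0,1\}$, with loss $L(y',y):=\one(y'\cap y=\emptyset)$. Write $\oplus$ for addition modulo 2.

Given a sample $((x_r,y_r))_r$ and a query $x$, the learner $h_L$ considers every set $J$ of $k$ positions for which $\omega:=\{x\}\cup\{x_r:r\in J\}$ has $k+1$ elements. For each of them it includes in $h(x)$ the pair
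\[
\Big(\omega,\ 1\oplus\bigoplus_{r\in J}\one\big((\omega,1)\in y_r\big)\Big).
\]
Deleting an example can only shrink $h(x)$. A loss of 1 therefore stays 1. A loss of 0 is witnessed by some $J$ and survives any deletion outside $J$. So the sensitivity is $k$.

Let $a:=(e^{-1}+e^{-1-\tau})/2$. The second pipeline ignores the data. It uses $f(x)=\one(x\le aN)$, $h^Z(1)=\emptyset$ and $h^Z(0)=\Omega\times\{0,1\}$. Whenever all labels are nonempty, its risk is $\lfloor aN\rfloor/N$.

\emph{Two priors on tasks.} Let $B:=\binom mk$. For $\theta\in\{1,1+\tau\}$, draw independent bits $(b_\omega)_{\omega\in\Omega}$ with $\PP(b_\omega=1)=1-e^{-\theta/B}$. Independently for each $\omega$, draw bits $(s_{x,\omega})_{x\in\omega}$ uniformly subject to $\bigoplus_{x\in\omega}s_{x,\omega}=b_\omega$. Label $x$ by $c(x):=\{(\omega,s_{x,\omega}):\omega\ni x\}$. Let $Q_\theta$ be the joint law of the task and the samples.

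The pair that $h$ outputs for $\omega$ lies in $c(x)$ exactly when $b_\omega=1$. As $N\to\infty$, the $m$ labeled inputs are distinct with probability tending to 1. Condition on distinct inputs. For each unseen $x$ the learner considers $B$ sets $\omega$, and different unseen points involve different sets. The losses at the $N-m$ unseen points are therefore independent Bernoulli variables with mean $e^{-\theta}$. By the law of large numbers, $\Delta R$ converges in probability to $\mu$ under $Q_1$ and to $-\mu$ under $Q_{1+\tau}$, where
\[
\mu=\tfrac12e^{-1}(1-e^{-\tau})\ge\tfrac12e^{-1}(1-e^{-1})\,\tau>\tau/10 .
\]

\emph{The priors are hard to distinguish.} The sample $S_u$ and the labeled inputs have the same law under both priors and are independent of the task, so condition on them. If $\omega$ is not contained in the set of labeled inputs, its observed bits $s_{x,\omega}$ are independent and uniform under both priors. If it is contained in that set, they determine $b_\omega$, and their law given $b_\omega$ does not depend on $\theta$. There are at most $\binom m{k+1}$ sets of the second kind.

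The bit $b_\omega$ has the law of the indicator that a Poisson variable of mean $\theta/B$ is positive. By data processing, the Kullback--Leibler divergence between its laws under $Q_1$ and $Q_{1+\tau}$ is at most that between the two Poisson laws, namely $(\tau-\log(1+\tau))/B\le\tau^2/(2B)$. The divergence between the two laws of $(S_u,S_l)$ thus satisfies
\[
\mathrm{KL}\le\binom m{k+1}\frac{\tau^2}{2B}\le\frac{m\tau^2}{2(k+1)}\le\frac12\log\frac1\delta .
\]
The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $Q_1(\psi=-1)+Q_{1+\tau}(\psi=1)\ge\sqrt\delta/2$, and so
\[
Q_1(\psi\Delta R<-\tau/10)+Q_{1+\tau}(\psi\Delta R<-\tau/10)\ge\sqrt\delta/2-o(1),
\]
where $o(1)$ tends to zero with $N$ and does not depend on $\psi$ or $m_u$. Since $\delta<1/16$, we can fix $N$ so that the right side exceeds $2\delta$. One of the two probabilities then exceeds $\delta$. It is an average over tasks, so some task has the required property. The claim about estimators follows by taking $\psi$ to be the sign of the estimate, with $\psi=1$ at zero.
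\end{proof}

\section{Supplementary material for the cluster representation}

\subsection{Proof of Theorem~\ref{thm:cluster}}

\begin{proof}
Give the points of $S_u$ their clean labels. By Assumption~\ref{ass:cluster}, these are almost surely constant on each component.

\emph{Lower bound on $R(h)$.} Both clean labels occur in $S_u$, except with probability at most $2(1-\epsilon_E)^{m_u}\le2e^{-t}$. In that case the least empirical risk $\hat r$ of $H$ on the clean labels is at least $\beta^*$. Let $r^*$ be the infimum over $H$ of the risk for clean labels. For $\nu>0$, fix a member of $H$ with clean risk at most $r^*+\nu$. Hoeffding's inequality for this one hypothesis gives $\PP(\hat r>r^*+\nu+\sqrt{t/(2m_u)})\le e^{-t}$, and we let $\nu\downarrow0$. Since $h\in H$, except with probability $3e^{-t}$,
\[
R(h)\ge r^*-\epsilon_B\ge\beta^*-\sqrt{t/(2m_u)}-\epsilon_B .
\]

\emph{Upper bound on $R(h^Z\circ f)$.} Lemma~\ref{lem:cover}, applied to the relation $d(x,x')\le\gamma$, gives $M:=P_X(f(x)=0)\le e(K+t)/m_u$ except with probability $e^{-t}$. Now condition on $S_u$ and its clean labels. Let $g^*(\mathbf e_i)$ be the clean label of $C_i$ and let $g^*(0)=0$. By Assumption~\ref{ass:cluster} and Fubini's theorem, a new example with $f(x)\ne0$ almost surely has $\tilde y=g^*(f(x))$. The points $0,\mathbf e_1,\dots,\mathbf e_K$ are affinely independent, so affine classifiers realize all $2^{K+1}$ of their labelings.

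If $\epsilon_B=0$, an empirical risk minimizer must therefore agree with $g^*$ at every $\mathbf e_i$ that occurs in the labeled sample. Its risk is at most $M$ plus the mass of the feature values that do not occur. Apply Lemma~\ref{lem:cover} to the inputs of $S_l$ and the relation $f(x)=f(x')$, whose graph has at most $K+1$ components. It bounds this mass by $\alpha$, except with probability $e^{-t}$.

If $\epsilon_B>0$, then $R(g^*\circ f)\le M+\epsilon_B$. Consider a fixed labeling whose risk exceeds that of $g^*$ by more than $\alpha$. By Hoeffding's inequality for loss differences in $[-1,1]$, its empirical risk is at most that of $g^*$ with probability at most $e^{-m_l\alpha^2/2}$. A union bound gives failure probability at most $2^{K+1}e^{-(K+1+t)}\le e^{-t}$.

In both cases $R(h^Z\circ f)\le e(K+t)/m_u+\alpha+\epsilon_B$, except with probability $2e^{-t}$. Subtracting the two bounds proves the theorem, since $5e^{-t}\le\delta$.
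\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

We compute a moment of $M$ by counting subsets of an enlarged sample, a device familiar from scenario optimization \cite{CG}. The count uses the LYM inequality \cite{Lubell}: if no member of a family $\mathcal A$ of subsets of an $N$-element set contains another, then $\sum_{A\in\mathcal A}1/\binom N{|A|}\le1$.

\begin{proof}
Draw $m+t$ points and let $N$ be the number of components of their graph. Call a set $J$ of $t$ indices \emph{detached} if no edge joins it to its complement. A detached set is a union of $r_J\le t$ components, and the graph on its complement has $K_J=N-r_J$ components. Detached sets all have $t$ elements, so none contains another. Also $\binom N{r_J}=\binom{K_J+r_J}{K_J}\le\binom{K_J+t}{t}$. The LYM inequality, applied to sets of components, gives
\[
\sum_{J\text{ detached}}\binom{K_J+t}{t}^{-1}\le1 .
\]
Given the $m$ points outside a fixed $J$, the probability that $J$ is detached is the $t$th power of their uncovered mass. Taking expectations,
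\[
\binom{m+t}{t}\,\E\left[M^t\binom{K+t}{t}^{-1}\right]\le1 .
\]
Since $K\le m$, we have $\binom{K+t}t/\binom{m+t}t=\prod_{i=1}^t\frac{K+i}{m+i}\le\big(\frac{K+t}{m+t}\big)^t$. Hence $\E\big[(M\frac{m+t}{K+t})^t\big]\le1$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gt}}

\begin{proof}
Let $u(x;S)$ indicate that $x$ is related to no entry of $S$. Then $Du(x;S)=-1$ if $x$ is related to exactly one entry, and $Du(x;S)=0$ otherwise. The leave-one-out average of $u$ is $G$, and $\E_xu(x;T)=M$. Apply the constant sign case of Theorem~\ref{thm:loo} with $k=1$.
\end{proof}

\section{Example: A certified gap for the manifold representation}

In the second example of \cite{MOW}, the feature learner finds a path through the occupied cells of a grid and maps each cell to its distance along the path. Both hypothesis learners are the 1-nearest neighbor rule. Take $T=S_l$. By Lemma~\ref{lem:sens}(a) and Theorem~\ref{thm:main}(i), with probability at least $1-\delta$,
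\[
|\Delta R-\hat\Delta|\le\epsilon(\delta)=\sqrt{\frac{10\log(2/\delta)}{m_l}}+\frac2{m_l}.
\]
This involves neither the dimension, the grid nor the length of the curve, and it holds unchanged for any other embedding method.

We finish by showing that a positive gap can be certified in this example without labels. Let $P_X$ be uniform on the $2N+1$ points of the hairpin
\[
(1,0),\dots,(N,0),\ (N+1,1),\ (N,2),\dots,(1,2),
\]
translated and scaled to be centers of grid cells in the unit square. Once $S_u$ contains all these points, the only path through neighboring occupied cells that visits them all is the hairpin. With a sufficiently large length parameter, the feature learner then returns arc length along it, measured from one of its ends. Fix $\epsilon_E\in(0,\frac12)$. Let $\C$ contain the tasks that are 0 on an initial segment of the hairpin and 1 on the remainder, with both labels of mass at least $\epsilon_E$.

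\begin{theorem}\label{thm:manifold}
Let $N=m_l^3$ and $m_u\ge N^2$. For fixed $\delta\in(0,1)$ and $\nu>0$, the lower bound $\Gamma-\epsilon(\delta)$ of Theorem~\ref{thm:main}(ii) exceeds $\epsilon_E-\nu$ with probability tending to 1 as $m_l\to\infty$.
\end{theorem}

\begin{proof}
We use the unscaled coordinates. The sample $S_u$ misses some point with probability at most $(2N+1)e^{-N^2/(2N+1)}\to0$. The first coordinates $i_1,\dots,i_{m_l}$ of the labeled inputs differ pairwise by at least 3, except with probability $O(m_l^2/N)\to0$. Assume that neither failure occurs.

Call a column $i\in[N]$ regular if $|2i-i_a-i_b|\ge3$ for all $a\ne b$. At most $3\binom{m_l}2$ columns are not regular. In a regular column, for all $a\ne b$,
\[
|(i-i_a)^2-(i-i_b)^2|=|i_a-i_b|\,|2i-i_a-i_b|\ge9 .
\]
The vertical contribution to a squared distance lies in $[0,4]$. So $(i,0)$ and $(i,2)$ have the same Euclidean nearest neighbor and receive the same prediction. For every task in $\C$, the less frequent label occupies at least $\epsilon_E(2N+1)$ points of one strand, and the points opposite them have the other label. The rule makes an error in each regular column among these. Hence $R(h)\ge\epsilon_E-m_l^2/N$ for all tasks at once.

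In the feature space every task is a threshold. The errors of the nearest neighbor rule are then confined to a single run of consecutive points that contains no labeled input. The largest mass of such a run tends to zero in probability. To see this, cut the hairpin into any fixed number of nearly equal arcs, and note that each arc contains a labeled input with probability tending to 1.

It follows that $\Delta^*\ge\epsilon_E-\nu/2$ with probability tending to 1. For thresholds $\Pi\le3m_l+1$. Theorem~\ref{thm:main}(iii) with confidence parameter $1/m_l$ therefore shows that $|\Gamma-\Delta^*|\to0$ in probability. Since $\epsilon(\delta)\to0$, the result follows.
\end{proof}

\end{document}
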